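\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\man}{\mathrm{man}}

\title{\bf Margins of Victory and the Number of Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Gibbard--Satterthwaite theorem guarantees an election with one manipulator. Strategic voting becomes a game when there are several, and a voter at the second level of the cognitive hierarchy has to reason about all of them. We ask which voting rules keep their number bounded. We prove that if a resolute rule on the full domain of strict preferences has at most $k\ge1$ manipulators at every profile, then at most two candidates can ever win in a way that withstands changes to $g(k)$ ballots. The function $g$ is doubly exponential and does not depend on the number of voters or candidates. No other axiom is needed. For monotone rules with $n$ voters we improve $g(k)$ to $O(k^3\log n)$, and for tops-only rules to $O(k^2)$.
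\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that you are asked to design the procedure by which your reading group picks its books. You know that you cannot make honesty the best policy for everyone: by the theorem of \citet{gib} and \citet{sat}, every non-dictatorial rule with at least three possible winners has a profile at which some voter gains by lying. You could aim lower, and try to ensure that only one member, or only a few, can gain in any given election. The members would then be spared most of the guessing about each other's intentions. Can this be done, and at what price?

Following \citet{EGRS15,EGRS17}, we call a voter who gains by lying while everyone else is sincere a {\em Gibbard--Satterthwaite (GS) manipulator}. The next example shows that the number of such voters matters, and that a designer has some control over it.

\begin{example}\label{ex:intro}
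Consider the profile in Table~\ref{table:intro}. Under the Borda rule with alphabetical tie-breaking, $a$, $b$ and $c$ get $5$, $6$ and $4$ points, so $b$ wins. Voters 1 and 2 are GS-manipulators, since either of them can elect $a$ by voting $acb$. If both do so, they elect $c$, whom they rank last.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
voter 1&voter 2&voter 3&voter 4&voter 5\\
\midrule
$a$&$a$&$b$&$c$&$c$\\
$b$&$b$&$a$&$b$&$b$\\
$c$&$c$&$c$&$a$&$a$
\end{tabular}
\caption{A profile with two GS-manipulators under the Borda rule.}\label{table:intro}
\end{table}

Now make voter 1 the chair: his top two candidates are shortlisted, and a majority vote decides between them. Again $b$ wins, and the chair can elect $a$ by voting $acb$. But nobody else is a GS-manipulator, at this profile or at any other, because the remaining voters only take part in a majority vote between two fixed candidates. The price is that no victory is firm. Whoever wins, the chair could have prevented it by leaving her off the shortlist.
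\end{example}

In the cognitive hierarchy model of \citet{EGRS17}, a level-2 voter expects every voter who is not a GS-manipulator to be sincere, and is uncertain about each of the others. The GS-manipulators are thus his opponents in the game that he has to analyse, and the hardness results of that paper use games with many of them. The Gibbard--Satterthwaite theorem supplies just one player for this game. It does not say whether large games are a defect of particular rules or a general feature of voting.

We show that the price paid in Example~\ref{ex:intro} is, in essence, unavoidable. Say that a candidate {\em can win by a margin of $r$} if she wins at some profile and still wins whenever at most $r$ of its ballots are changed. Our main result (Theorem~\ref{thm:main}) is the following.

\begin{quote}
{\em If a resolute voting rule has at most $k\ge1$ GS-manipulators at every profile of strict preferences, then at most two candidates can win by a margin of $2^{k2^{k+3}}$.}
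\end{quote}

\noindent
The rule need not be anonymous, neutral, monotone or efficient, and the bound holds for any number of voters and candidates. The classical theorem says that a rule with no manipulators has a dictator or at most two possible winners. Ours says that, under a rule with boundedly many manipulators, boundedly many voters can overturn any victory, except possibly the victories of two fixed candidates. Conversely, if three candidates can win by a margin of $r$, then some profile has at least $(1-o(1))\log_2\log_2r$ GS-manipulators.

We obtain much stronger bounds for two broad classes of rules, again assuming that three candidates can win by a margin of $r$. Monotone rules with $n$ voters have a profile with $\Omega((r/\log n)^{1/3})$ GS-manipulators (Theorem~\ref{thm:mono}), and tops-only rules have a profile with $\Omega(\sqrt r)$ of them (Theorem~\ref{thm:tops}). For anonymous rules, and for margins well above $n/3$, linear bounds are elementary (Proposition~\ref{prop:easy}). The difficulty lies in rules that treat voters unequally, as in Example~\ref{ex:intro}, and that may assign the special roles differently from one profile to the next. We do not know whether the rates in our three theorems are tight: our best construction has at most $r+1$ manipulators.

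\subsection{Related work}
Games played by GS-manipulators were studied by \citet{EGRS15} and \citet{GHRS}, and \citet{EGRS17} use them to define level-2 strategies. These papers analyse the games that arise under given rules, mostly approval-based ones. \citet{SW14} prove a result about all rules: every onto non-dictatorial rule with at least three candidates admits a manipulation that is safe when like-minded voters may copy it. Their theorem does not bound the number of manipulators from below.

Another line of work counts manipulable profiles. \citet{Kelly88} and \citet{MPS07} study how small their number can be. The quantitative Gibbard--Satterthwaite theorems of \citet{FKKN11}, \citet{IKM12} and \citet{MR15} show that a uniformly random profile is manipulable with non-negligible probability if the rule is far from every strategyproof rule. The expected number of manipulators guaranteed by these theorems does not grow with the electorate. Moreover, a rule can meet our hypothesis and yet be almost constant under the uniform distribution, as happens for high quotas in Example~\ref{ex:quota}. \citet{BCHLO26} quantify the worst-case value of a single lie. The measure closest to ours comes from market design, where \citet{BN23} compare specific matching mechanisms by counting the agents who can manipulate. We are not aware of an earlier impossibility theorem for this measure that applies to arbitrary voting rules.

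The number of manipulators resembles the sensitivity of a Boolean function, and we borrow two ideas from that area. One is a density bound going back to \citet{Simon83}. The other, due to \citet{GNSTW16}, is to extend a function by majority votes among neighbouring points. General results on low sensitivity, such as the theorem of \citet{Huang19}, do not apply directly: majority rule between two candidates has linear sensitivity and no manipulators. For monotone rules we also use sampling from optimal mixed strategies, as in \citet{LY94}.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:reduction} reduces the problem to three candidates and settles the elementary cases. We prove the main theorem in Section~\ref{sec:general}. Sections~\ref{sec:mono} and~\ref{sec:tops}, which can be read independently of it, treat monotone and tops-only rules. Section~\ref{sec:conclusions} lists open problems.

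\section{Preliminaries}\label{sec:prelim}

\subsection{Profiles and Voting Rules}
The set of voters is $[n]=\{1,\dots,n\}$, the set of candidates $C$ is finite with $|C|\ge3$, and $\calL(C)$ is the set of linear orders on $C$, which we call {\em ballots}. We write $abc$ for the ballot that ranks $a$ first, $b$ second and $c$ third. A {\em profile} is an element $V=(v_1,\dots,v_n)$ of $\calL(C)^n$, and $(V_{-i},v)$ is the profile in which $v_i$ is replaced by $v$. A {\em voting rule} is a map $\calR\colon\calL(C)^n\to C$. Thus all rules in this paper are resolute and defined on all profiles. A candidate {\em loses} at $V$ if she is not $\calR(V)$.

To {\em raise} or {\em lower} a candidate in a ballot is to move her up or down while keeping the order of the others. A rule is {\em monotone} if raising the winner in a ballot never makes her lose. It is {\em tops-only} if the winner depends only on the voters' first choices, and {\em anonymous} if it is invariant under permutations of the voters.

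\subsection{Manipulators and Margins}
Voter $i$ is a {\em GS-manipulator}, or simply a {\em manipulator}, at $V$ if $v_i$ ranks $\calR(V_{-i},v)$ above $\calR(V)$ for some ballot $v$. The set of manipulators at $V$ is $N(V,\calR)$, and we put
$$
\man(\calR)=\max_V|N(V,\calR)|.
$$
In the GS-games of \citet{EGRS17}, the players at $V$ are the members of $N(V,\calR)$ together with the level-2 voter. So $\man(\calR)$ is, up to one, the number of players in the largest such game.

\begin{definition}
A candidate $x$ {\em can win by a margin of $r$} under $\calR$ if there is a profile $V$ such that $\calR(W)=x$ for every profile $W$ that differs from $V$ in at most $r$ ballots.
\end{definition}

Here $r$ is a non-negative integer. For instance, if $x$ wins whenever all but at most $r$ voters rank her first, then she can win by a margin of $r$. Two examples show what one can hope to prove.

\begin{example}\label{ex:two}
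Let $n\ge3$ be odd. If all voters have the same first choice, elect her; otherwise hold a majority vote between two fixed candidates $a$ and $b$. Every candidate can win, and $a$ and $b$ can win by a margin of $(n-1)/2$. A voter can gain only by making the first choices unanimous, so $\man(\calR)\le1$. Hence an exception for two candidates is necessary.
\end{example}

\begin{example}\label{ex:quota}
Let $n>2r+2$ and fix a default candidate $d$. A candidate $x\ne d$ wins if at least $n-r$ voters rank her first, and $d$ wins if there is no such candidate. This rule is anonymous, monotone and tops-only, and every candidate can win by a margin of $r$. A voter can gain only by supplying the last missing vote to a candidate with exactly $n-r-1$ first places. There is at most one such candidate, so $\man(\calR)\le r+1$. Hence a margin of $r$ cannot force more than $r+1$ manipulators.
\end{example}

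\section{Reduction to Three Candidates}\label{sec:reduction}
Proofs of the Gibbard--Satterthwaite theorem usually travel between profiles by changing one ballot at a time. When few voters are manipulators we can do the same, at the cost of leaving a few voters behind.

\begin{lemma}\label{lem:move}
Let $\man(\calR)\le k$. Consider $p$ profiles and a set of voters, each of whom is given a destination ballot. We can switch all but at most $pk$ of these voters to their destinations, one voter at a time and in all $p$ profiles at once, so that the following holds at each step and in each profile: the ballot being replaced does not rank the new winner above the old one.
\end{lemma}
\begin{proof}
While more than $pk$ of the voters remain, one of them is not a manipulator at any of the $p$ current profiles. Switch his ballot.
\end{proof}

We refer to this procedure as {\em moving} the voters, and to those left behind as {\em stragglers}. Unless we say otherwise, $p=1$. Two consequences will be used repeatedly. If $x$ wins and we move voters who rank $x$ last, then $x$ still wins. If $x$ loses and we move voters who rank $x$ first, then $x$ still loses.

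\begin{definition}
Fix an integer $s\ge0$. A candidate $x$ {\em excludes} another candidate $y$ at a profile if at most $s$ voters prefer $y$ to $x$. A {\em $(k,s)$-rule} is a voting rule $F$ over $\{a,b,c\}$ with $\man(F)\le k$ under which an excluded candidate never wins.
\end{definition}

\begin{lemma}\label{lem:reduce}
Suppose that $\man(\calR)\le k$ and that three candidates can win by a margin of $r\ge2k$. Let $s=r-2k$. Then there is a $(k,s)$-rule with the same voters, which is monotone, tops-only or anonymous whenever $\calR$ is. Moreover, $n>3s$.
\end{lemma}
\begin{proof}
Call the three candidates $a,b,c$. We first claim that each of them, say $x$, wins whenever all but at most $r-k$ voters rank her first. Suppose that she loses at such a profile. Move the voters who rank her first to their ballots in a profile $V$ witnessing her margin. She still loses, and the resulting profile differs from $V$ in at most $(r-k)+k$ ballots, a contradiction.

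Let $F$ be the restriction of $\calR$ to the six ballots that have $a,b,c$ in the top three positions and the other candidates in a fixed order. Suppose that one of the other candidates wins at a profile of such ballots, and move everyone to $abc$. The winner stays outside $\{a,b,c\}$, although all but at most $k\le r-k$ voters now rank $a$ first. This is impossible, so $F$ is a rule over $\{a,b,c\}$. Clearly $\man(F)\le k$, and $F$ inherits each of the three listed properties.

Next, suppose that an excluded candidate wins; by symmetry, say that $b$ wins and $a$ excludes $b$. Move the voters with ballot $cab$ to $abc$. They rank $b$ last, so $b$ still wins. Now all but at most $s+k=r-k$ voters rank $a$ first, a contradiction.

Finally, if $n\le3s$, divide the voters into three groups of size at most $s$ with ballots $abc$, $bca$ and $cab$. Then every candidate is excluded, which is impossible.
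\end{proof}

This already settles two cases.

\begin{proposition}\label{prop:easy}
Suppose that $\man(\calR)\le k$, where $k\ge1$, and that three candidates can win by a margin of $r$. Then $r<2k+n/3$. If $\calR$ is anonymous, then $r<8k$.
\end{proposition}
\begin{proof}
The first claim is trivial for $r<2k$, and otherwise it is the inequality $n>3s$. For the second, suppose that $r\ge8k$, and take an anonymous $(k,s)$-rule with $s\ge6k$ and $n>3s$. Fix the ballots of $6k$ voters so that each of the six ballots occurs $k$ times. The induced rule for the remaining voters is anonymous, and it is onto because $6k\le s$. It is also strategyproof: if one of these voters were a manipulator, the $k$ fixed voters with the same ballot would be manipulators too. As more than one voter remains, this contradicts the Gibbard--Satterthwaite theorem.
\end{proof}

In particular, if a rule elects every candidate who is ranked first by a strict majority, then some profile has more than $n/12-1/2$ manipulators.

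\section{Arbitrary Rules}\label{sec:general}
In this section we prove the main theorem. Lemma~\ref{lem:move} brings us close to any profile we like, but we cannot choose the stragglers, and they may decide the election. We therefore work with statements that hold for whole families of profiles. We describe a sense in which a coalition can elect $a$ despite some defections, and show that a coalition with this property keeps it when it loses a member. The parameters do not deteriorate in this step, so it can be repeated until the coalition is too small to elect anyone.

Throughout the section $k\ge1$, and we put
$$
K=k2^k,\qquad L=2k\,2^{6K},\qquad M=(L+1)(2K+1)+(k+1)K.
$$
Until the statement of Theorem~\ref{thm:main}, $F$ is a $(k,s)$-rule with
\begin{equation}\label{eq:s}
s\ge M+k(k+1)+1.
\end{equation}

We classify ballots by the position of $a$. The ballots $abc$ and $acb$ are {\em high}, $bac$ and $cab$ are {\em middle}, and $bca$ and $cba$ are {\em low}.

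\begin{definition}
A {\em pattern} assigns middle or low ballots to some of the voters; the other voters are {\em open}. A {\em completion} of a pattern is a profile obtained by giving each open voter a high ballot. A pattern is {\em secure} if $a$ wins at all of its completions. A non-open voter is {\em fragile} in a secure pattern if giving him some other middle or low ballot makes the pattern insecure.
\end{definition}

We need a known density bound; see \citet{Simon83} and \citet[Lemma~18]{GNSTW16}. We include its short proof.

\begin{lemma}\label{lem:cube}
Let $Q\subseteq\{0,1\}^d$ be non-empty, and suppose that every point of $Q$ has at most $\kappa$ neighbours outside $Q$. Then $|Q|\ge2^{d-\kappa}$.
\end{lemma}
\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Split the cube along one coordinate. If $Q$ meets both halves, apply the inductive hypothesis to each. Otherwise $\kappa\ge1$, and we apply it with $\kappa-1$ to the half that contains $Q$.
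\end{proof}

A pattern may have exponentially many completions, each with its own manipulators. Nevertheless, few voters are fragile.

\begin{lemma}\label{lem:fragile}
Let $P$ be a secure pattern.
\begin{enumerate}
\item[(i)] At most $K$ voters with low ballots are fragile.
\item[(ii)] If at most $M$ ballots of $P$ rank $c$ first, then at most $K$ voters with ballot $bac$ are fragile.
\item[(iii)] If at most $M$ ballots of $P$ rank $b$ first, then at most $K$ voters with ballot $cab$ are fragile.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $O$ be the set of open voters, and write $(P,w)$ for the completion of $P$ by $w\in\{abc,acb\}^O$. Suppose that more than $K$ voters of the kind in question are fragile. For each such voter $j$, choose an insecure pattern $P^j$ that differs from $P$ only in his ballot. Let $Q_j$ be the set of all $w$ such that $a$ loses at $(P^j,w)$.

The set $Q_j$ is non-empty. If $w\in Q_j$ has a neighbour outside $Q_j$, the corresponding open voter can elect his first choice $a$, so he is a manipulator at $(P^j,w)$. By Lemma~\ref{lem:cube}, $Q_j$ has density at least $2^{-k}$. Since there are more than $k2^k$ sets $Q_j$, some $w$ belongs to $k+1$ of them. Let $I$ be the set of the corresponding $k+1$ voters.

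In case (i), $a$ wins at $(P,w)$, while each voter in $I$ ranks $a$ last and can make her lose. This gives $k+1$ manipulators, a contradiction.

In case (ii), move the open voters to $abc$ in the $k+1$ profiles $(P^j,w)$, $j\in I$, at once. We obtain an assignment $w'$ with at most $k(k+1)$ ballots $acb$ such that $a$ loses at $(P^j,w')$ for every $j\in I$. At each of these profiles at most $M+1+k(k+1)\le s$ voters prefer $c$ to $b$, so the winner is $b$. But $a$ wins at $(P,w')$, and the voters in $I$ prefer $b$ to $a$. Again there are $k+1$ manipulators. Case (iii) is symmetric.
\end{proof}

Lemma~\ref{lem:fragile} lets us {\em securely move} voters in a pattern: we switch one non-fragile voter at a time, until at most $K$ stragglers remain. If the voters have low ballots in each of $p$ secure patterns, we can securely move them in all these patterns at once, with at most $pK$ stragglers. The next lemma will allow us to make different secure patterns agree exactly on a given set of voters.

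\begin{lemma}\label{lem:redraw}
Let $P$ be a secure pattern, and let $S$ be a set of non-open voters, at most $2K$ of whom have middle ballots. Let $U\subseteq S$ contain all members of $S$ with middle ballots. Redraw the ballots in $S$ independently: uniformly from the four middle and low ballots for voters in $U$, and uniformly from the two low ballots for voters in $S\setminus U$. The new pattern is secure with probability at least $2^{-6K}$.
\end{lemma}
\begin{proof}
With probability at least $4^{-2K}$, every member of $S$ with a middle ballot draws that ballot again. Condition on this event. Let $U'$ consist of the other members of $U$, and let $u=|U'|$. Let $p_\ell$ be the probability that the new pattern is secure, given also that exactly $\ell$ voters in $U'$ draw middle ballots.

For $\ell=0$ the remaining ballots form a uniformly random point of a cube with coordinates in $\{bca,cba\}$. The secure points of this cube include $P$, and by Lemma~\ref{lem:fragile}(i) each of them has at most $K$ insecure neighbours. So $p_0\ge2^{-K}$ by Lemma~\ref{lem:cube}.

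A random pattern for $\ell+1$ can be generated from a random pattern for $\ell$ as follows: choose uniformly one of the $u-\ell$ voters in $U'$ with a low ballot, and give him a uniformly random middle ballot. Hence Lemma~\ref{lem:fragile}(i) gives $p_{\ell+1}\ge p_\ell\,(1-K/(u-\ell))$. If $u\ge K$, it follows that $p_\ell\ge p_0\binom{u-K}{\ell}/\binom{u}{\ell}$ for $\ell\le u-K$, and so
$$
2^{-u}\sum_{\ell=0}^u\binom u\ell p_\ell\ \ge\ 2^{-u}p_0\sum_{\ell=0}^{u-K}\binom{u-K}{\ell}=2^{-K}p_0 .
$$
If $u<K$, the term $\ell=0$ alone gives the same bound. The unconditional probability is therefore at least $4^{-2K}2^{-K}2^{-K}=2^{-6K}$.
\end{proof}

We can now state the property of coalitions that drives the proof.

\begin{definition}\label{def:resilient}
A set of voters $A$ with $|A|\ge L$ is {\em resilient} if, for every $J\subseteq A$ with $|J|=L$ and every assignment of middle ballots to $J$, there is a secure pattern such that
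\begin{itemize}
\item its set of open voters is $A\setminus J$,
\item the voters in $J$ have the assigned ballots, and
\item at most $2K$ voters outside $A$ have middle ballots.
\end{itemize}
\end{definition}

Note that the ballots outside $A$ may depend on $J$ and on the assignment.

\begin{lemma}\label{lem:shrink}
If $A$ is resilient, $|A|>L$ and $j_0\in A$, then $A\setminus\{j_0\}$ is resilient.
\end{lemma}
\begin{proof}
Fix $J\subseteq A\setminus\{j_0\}$ with $|J|=L$ and an assignment of middle ballots to $J$. Give $j_0$ an arbitrary middle ballot, and put $J^+=J\cup\{j_0\}$ and $S=[n]\setminus A$. More than $L/2$ members of $J^+$ have the same ballot. All our definitions are symmetric in $b$ and $c$, so we may assume that this ballot is $cab$. Let $I$ be the set of these voters; then $|I|>k2^{6K}$.

\smallskip\noindent{\bf Step 1: common ballots outside $A$.}
For each $j\in I$, apply Definition~\ref{def:resilient} to $J^+\setminus\{j\}$. We get a secure pattern $P^j$ whose set of open voters is $(A\setminus J^+)\cup\{j\}$. Let $U$ be the set of voters in $S$ who have a middle ballot in at least one of these patterns, so that $|U|\le2K(L+1)$.

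Redraw the ballots in $S$ as in Lemma~\ref{lem:redraw}, using the same draw for all the patterns $P^j$. The expected number of patterns that remain secure is at least $|I|2^{-6K}>k$. So we can fix a draw and a set $I'\subseteq I$ of size $k+1$ such that the redrawn pattern is secure for every $j\in I'$. In these $k+1$ patterns at once, securely move the members of $S$ with low ballots to $bac$. There are at most $(k+1)K$ stragglers. Denote the resulting secure patterns by $\widehat P^j$, $j\in I'$. They all agree on $S$.

\smallskip\noindent{\bf Step 2: one more defection.}
Let $P$ be the pattern that agrees with the $\widehat P^j$ on $S$, gives all of $J^+$ the assigned ballots, and leaves $A\setminus J^+$ open. We claim that $P$ is secure.

In a completion of $P$, every voter who prefers $c$ to $a$ belongs to $J^+\cup U$ or is a straggler. There are at most $M$ such voters, so $c$ loses. Suppose that $b$ wins. If a voter $j\in I'$ switches to a high ballot, the profile becomes a completion of $\widehat P^j$, and $a$ wins. As the ballot of $j$ is $cab$, he is a manipulator. This gives $k+1$ manipulators, a contradiction. So $P$ is secure.

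\smallskip\noindent{\bf Step 3: restoring the bound on middle ballots.}
By the count in Step~2, at most $M$ ballots of $P$ rank $c$ first. We make three rounds of secure moves.
\begin{enumerate}
\item Move the voters outside $J$ with ballot $bac$ to $bca$. The number of ballots that rank $c$ first does not change, so Lemma~\ref{lem:fragile}(ii) applies throughout.
\item Move the voters with ballot $bca$ to $cba$, using Lemma~\ref{lem:fragile}(i). After this round at most $L+2K\le M$ ballots rank $b$ first: they belong to members of $J$ or to stragglers of the first two rounds.
\item Move the voters outside $J$ with ballot $cab$ to $cba$. Lemma~\ref{lem:fragile}(iii) applies throughout.
\end{enumerate}
The final pattern is secure, its set of open voters is $(A\setminus\{j_0\})\setminus J$, and the voters in $J$ have the assigned ballots. Outside $J$, only the stragglers of the first and third rounds have middle ballots, and there are at most $2K$ of them.
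\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
Let $\calR$ be a voting rule with any number of voters and candidates, and suppose that $\man(\calR)\le k$, where $k\ge1$. Then at most two candidates can win by a margin of $2^{k2^{k+3}}$.
\end{theorem}
\begin{proof}
Suppose that three candidates can win by a margin of $r=2^{k2^{k+3}}=2^{8K}$. Lemma~\ref{lem:reduce} gives a $(k,s)$-rule $F$ with $s=r-2k$ and $n>3s$. Since $k+1\le2k\le K$ and $k^2+3k\le2K$, we have
\begin{align*}
M+k(k+1)+1+2k&\le K(2K+1)2^{6K}+K^2+4K+2\\
&\le(2K^2+K+1)2^{6K}\le2^{8K}.
\end{align*}
So \eqref{eq:s} holds.

The set $[n]$ is resilient. Indeed, $n>s\ge L$, and when all but $L$ voters have high ballots, $a$ excludes both $b$ and $c$. By repeated use of Lemma~\ref{lem:shrink}, there is a resilient set $A$ with $|A|=L$. Taking $J=A$ in Definition~\ref{def:resilient}, we obtain a secure pattern with no open voters. This is a profile at which $a$ wins although all but at most $L+2K\le s$ voters rank her last. At this profile $b$ excludes $a$, a contradiction.
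\end{proof}

\begin{corollary}\label{cor:main}
If three candidates can win by a margin of $r$ under $\calR$, then $\man(\calR)\ge(1-o(1))\log_2\log_2r$ as $r\to\infty$, uniformly in the numbers of voters and candidates.
\end{corollary}
\begin{proof}
For $k=\max\{1,\man(\calR)\}$, Theorem~\ref{thm:main} gives $\log_2\log_2r<k+3+\log_2k$.
\end{proof}

Thus, consider any sequence of rules under which a candidate wins whenever all but at most $r(n)$ voters rank her first. If $r(n)$ tends to infinity, however slowly, then so does the number of players in the largest GS-game.

\section{Monotone Rules}\label{sec:mono}
The two exponentials in Theorem~\ref{thm:main} come from two pigeonhole arguments, in Lemmas~\ref{lem:fragile} and~\ref{lem:shrink}. For monotone rules we can use the minimax theorem instead, in the following standard form.

\begin{lemma}\label{lem:minimax}
Let $\mathcal H$ and $\mathcal X$ be non-empty sets with fewer than $2^q$ elements each, and consider a relation ``$H$ beats $X$'' between them. Suppose that for every list of $q$ elements of $\mathcal X$ some $H\in\mathcal H$ beats them all. Then there are $H_1,\dots,H_q\in\mathcal H$ such that every $X\in\mathcal X$ is beaten by at least one of them.
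\end{lemma}
\begin{proof}
By the minimax theorem, either some distribution on $\mathcal H$ beats each $X$ with probability at least $1/2$, or some distribution on $\mathcal X$ is beaten by each $H$ with probability at most $1/2$. Take $q$ independent samples and apply the union bound. In the first case we obtain the required list. In the second we obtain a list that contradicts the hypothesis.
\end{proof}

Let $k\ge1$, and put
$$
q=2k\lceil\log_2(n+1)\rceil+1,\qquad h=kq,\qquad t=2h(k+1)+1.
$$
Then $k^2\le h$, and fewer than $2^q$ sets of voters have size at most $2k$. Until the statement of Theorem~\ref{thm:mono}, $F$ is a monotone $(k,s)$-rule with $s\ge t+3h$. We will use the following observation.
\begin{itemize}
\item[$(*)$] If $c$ wins, she still wins after a voter raises $c$. She also still wins after a voter lowers $a$, provided that $b$ is excluded at the new profile.
\end{itemize}
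For the second part, note that if $a$ won at the new profile, then by monotonicity she would have won at the old one.

\begin{definition}
A {\em $b$-barrier} is a pair $(V,S)$, where $V$ is a profile and $S\subseteq[n]$, such that
\begin{enumerate}
\item[(B1)] every voter in $S$ has ballot $bac$;
\item[(B2)] outside $S$, at most $h$ voters have a ballot in $\{abc,cab\}$, at most $2h$ have ballot $bac$, and all others have ballot $acb$;
\item[(B3)] for every $X\subseteq S$ with $|X|\le2k$, candidate $b$ wins when the voters in $X$ switch to $acb$.
\end{enumerate}
A {\em $c$-barrier} is defined by exchanging $b$ and $c$ throughout.
\end{definition}

Informally, $S$ is a coalition that keeps $a$ from winning and has $2k$ votes to spare. We show that it can be made smaller by transferring its support to the other rival of $a$.

\begin{lemma}\label{lem:barrier}
If $(V,S)$ is a $b$-barrier, then there is a $c$-barrier $(V',S')$ with $|S'|<|S|$.
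\end{lemma}
\begin{proof}
The set $S$ is non-empty, since otherwise $a$ would exclude $b$ at $V$, contrary to (B3). Fix $j_0\in S$. For disjoint sets $Y,Z\subseteq S$, let $V[Y,Z]$ be the profile that agrees with $V$ outside $S$ and in which $Y$ votes $bac$, $Z$ votes $abc$, and the rest of $S$ votes $cab$. By (B2), at most $3h$ voters outside $S$ prefer $b$ to $c$. Hence:
\begin{itemize}
\item[$(**)$] If a profile agrees with $V$ outside $S$, and at most $t$ voters in $S$ prefer $b$ to $c$, then $c$ excludes $b$.
\end{itemize}

\smallskip\noindent{\bf Step 1.} {\em Candidate $c$ wins at $V[Y,\emptyset]$ whenever $|Y|\le t$.}

Otherwise $a$ wins, by $(**)$. Move $S\setminus Y$ from $cab$ to $cba$. A step taken while $a$ wins cannot elect $c$, whom the mover ranks above $a$, and $b$ is excluded throughout. So $a$ still wins. Next, move the voters who reached $cba$ to $bac$. They rank $a$ last, so $a$ still wins. The two rounds leave at most $2k$ stragglers, with ballots $cab$ or $cba$. Raising $a$ turns these ballots into $acb$, and $a$ still wins. This contradicts (B3).

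\smallskip\noindent{\bf Step 2.} {\em There are disjoint sets $Y,W\subseteq S$ with $j_0\in Y$, $|Y|\le t$ and $|W|\le k^2$ such that $c$ wins at $V[Y,Z]$ for every $Z\subseteq S\setminus(Y\cup W)$ with $|Z|\le2h$.}

Suppose not. Put $Y_0=\{j_0\}$ and $W_0=\emptyset$, and do the following for $i=1,\dots,k+1$. Choose $Z_i\subseteq S\setminus(Y_{i-1}\cup W_{i-1})$ with $|Z_i|\le2h$ such that $c$ loses at $V[Y_{i-1},Z_i]$. By $(**)$, $a$ wins at this profile. Move the members of $S$ with ballot $cab$ to $cba$. As in Step~1, $a$ wins at the resulting profile, which we call $V_i$. Let $E_i$ be the set of stragglers, and put $Y_i=Y_{i-1}\cup Z_i$ and $W_i=W_{i-1}\cup E_i$. These two sets are disjoint, with $|Y_i|\le2hi+1$ and $|W_i|\le ki$. So all $k+1$ rounds can be carried out.

By Step~1, $c$ wins at $V[Y_{k+1},\emptyset]$. Move $Z_1\cup\dots\cup Z_{k+1}$ from $bac$ to $abc$. These voters rank $c$ last, so $c$ still wins. The sets $Z_i$ are pairwise disjoint, so some $Z_i$ contains no straggler. We now turn the current profile into $V_i$:
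\begin{itemize}
\item for the voters in $Z_1,\dots,Z_{i-1}$, change $abc$ to $bac$ by lowering $a$;
\item for the voters in $S\setminus(Y_i\cup E_i)$, raise $c$ to the top and then lower $a$ to the bottom, which gives $cba$.
\end{itemize}
No other change is needed, because $E_i$ is disjoint from $Y_{k+1}$ and so its members already vote $cab$. Throughout, every voter in $S$ who prefers $b$ to $c$ belongs to $Y_{k+1}$. By $(*)$ and $(**)$, $c$ wins at $V_i$, a contradiction.

\smallskip\noindent{\bf Step 3.} {\em Construction of the $c$-barrier.}

Take $Y$ and $W$ from Step~2, and let $S'=S\setminus(Y\cup W)$. Then $|S'|<|S|$. Let $B$ be the set of voters whose ballot at $V[Y,\emptyset]$ is $acb$ or $bac$; it is disjoint from $S'$. For $H\subseteq B$ and $Z\subseteq S'$, let $V\langle H,Z\rangle$ be obtained from $V[Y,Z]$ by switching $B\setminus H$ to $abc$. At every such profile at most $t+2h$ voters prefer $b$ to $a$, so $b$ is excluded. By $(*)$, if $c$ wins at $V\langle H,Z\rangle$, she still wins when $H$ grows or $Z$ shrinks.

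Let $|Z|\le2h$. By Step~2, $c$ wins at $V\langle B,Z\rangle=V[Y,Z]$. Move $B$ to $abc$. These voters rank $a$ above $c$, and $b$ is excluded throughout, so $c$ still wins. Thus $c$ wins at $V\langle H,Z\rangle$ for some $H$ with $|H|\le k$.

For $H\subseteq B$ with $|H|\le k$ and $X\subseteq S'$ with $|X|\le2k$, say that $H$ beats $X$ if $c$ wins at $V\langle H,X\rangle$. A union of $q$ such sets $X$ has size at most $2h$, so the hypothesis of Lemma~\ref{lem:minimax} holds. Let $H^*$ be the union of the $q$ sets that the lemma provides. Then $|H^*|\le h$, and $c$ wins at $V\langle H^*,X\rangle$ for every $X\subseteq S'$ with $|X|\le2k$.

Put $V'=V\langle H^*,\emptyset\rangle$. Every voter in $S'$ has ballot $cab$. Outside $S'$, at most $h$ voters have a ballot in $\{acb,bac\}$, at most $h+|W|\le2h$ have ballot $cab$, and all others have ballot $abc$. Hence $(V',S')$ is a $c$-barrier.
\end{proof}

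\begin{theorem}\label{thm:mono}
Let $\calR$ be a monotone voting rule with $n$ voters and $\man(\calR)\le k$, where $k\ge1$. If three candidates can win by a margin of $r$, then
$$
r\le23k^3\lceil\log_2(n+1)\rceil.
$$
\end{theorem}
\begin{proof}
Suppose that $r$ is larger. Since $(2k+5)h+2k\le23k^3\lceil\log_2(n+1)\rceil$, Lemma~\ref{lem:reduce} gives a monotone $(k,s)$-rule with $s\ge(2k+5)h+1=t+3h$. The profile in which everyone votes $bac$, together with $S=[n]$, is a $b$-barrier: after at most $2k\le s$ voters switch, $b$ still excludes $a$ and $c$. Applying Lemma~\ref{lem:barrier} and its mirror image alternately, we obtain an infinite sequence of barriers whose sets $S$ have strictly decreasing sizes. This is impossible.
\end{proof}

\section{Tops-Only Rules}\label{sec:tops}
For tops-only rules we get a polynomial bound that needs neither monotonicity nor a factor depending on $n$. The reason is that a supporter of a hopeless candidate who can change the winner is a manipulator for a suitable second choice, and the rule does not see second choices.

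\begin{theorem}\label{thm:tops}
Let $\calR$ be a tops-only voting rule with $\man(\calR)\le k$. If three candidates can win by a margin of $r$, then $r\le4k^2+6k$.
\end{theorem}
\begin{proof}
Suppose not, and put $\kappa=2k$. By Lemma~\ref{lem:reduce} there is a tops-only $(k,s)$-rule $F$ with $s\ge(\kappa+1)^2$ and $n>3s$. We view $F$ as a function of the word in $\{a,b,c\}^n$ that lists the first choices. The {\em height} of a word is its number of letters $c$, and its {\em children} are the words obtained by replacing one $c$ by $a$ or $b$.

Consider a word of height at most $s$. If the letters $a$ and $b$ stand for the ballots $abc$ and $bac$, then $c$ is excluded. So the winner is $a$ or $b$, and we call her the {\em colour} of the word. Now let each letter $c$ stand for the ballot that ranks $c$ first and the winner last. Any of these voters who can change the winner is a manipulator. Hence
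\begin{equation}\label{eq:children}
\text{at most $\kappa$ children of the word differ from it in colour.}
\end{equation}

We extend the colouring to all words, by induction on height, so that \eqref{eq:children} continues to hold. The new colours need not be winners under $F$. Suppose that all words of height at most $d\ge s$ have been coloured, and consider a word $z$ of height $d+1$. Let $p$ of its children have one colour and $p'\ge p$ have the other; then $p'\ge d+1$.

There are at least $p(p'-1)$ pairs of children of $z$ that have different colours and were obtained by changing different positions. The two words in such a pair have a common child, which differs in colour from one of them. This common child determines the pair. Applying \eqref{eq:children} to the children of $z$, we get $p(p'-1)\le\kappa(p+p')$, or equivalently
$$
(p-\kappa)(p'-\kappa-1)\le\kappa(\kappa+1).
$$
Since $p'-\kappa-1\ge s-\kappa>\kappa(\kappa+1)$, the integer $p$ is at most $\kappa$. So \eqref{eq:children} holds for $z$ if we give it the colour of the majority of its children.

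By symmetry, assume that the word $cc\dots c$ has colour $a$. By \eqref{eq:children}, while more than $\kappa$ letters $c$ remain, we can replace one of them by $b$ without changing the colour. We arrive at a word of colour $a$ with $\kappa$ letters $c$ and $n-\kappa$ letters $b$. Its height is at most $s$, so $a$ is its winner. But at most $\kappa\le s$ voters prefer $a$ to $b$, a contradiction.
\end{proof}

\section{Conclusions and Further Research}\label{sec:conclusions}
We have shown that games among many manipulators are a general feature of voting. A rule can keep these games bounded only if every victory, apart from those of at most two candidates, can be overturned by changing a bounded number of ballots. Table~\ref{table:summary} collects our bounds.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Class of rules&Upper bound on $r$&Source\\
\midrule
all&$2^{k2^{k+3}}-1$&Theorem~\ref{thm:main}\\
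monotone&$23k^3\lceil\log_2(n+1)\rceil$&Theorem~\ref{thm:mono}\\
tops-only&$4k^2+6k$&Theorem~\ref{thm:tops}\\
anonymous&$8k-1$&Proposition~\ref{prop:easy}\\
\bottomrule
\end{tabular}
\caption{Bounds on a margin $r$ by which three candidates can win, when every profile has at most $k\ge1$ manipulators. For $n>2k$, Example~\ref{ex:quota} attains $r=k-1$ in all four classes.}\label{table:summary}
\end{table}

Only for anonymous rules do the upper and lower bounds match up to a constant factor. We leave the following questions open.
\begin{itemize}
\item Can the bound in Theorem~\ref{thm:main} be made polynomial in $k$?
\item Is there a rule under which three candidates can win by a margin that is superlinear in the number of manipulators?
\item Can the factor $\log n$ be removed from Theorem~\ref{thm:mono}?
\end{itemize}

Finally, our results count the players of a GS-game, but do not say how their choices interact. In Example~\ref{ex:quota} all manipulators at a profile want the same outcome, whereas in Example~\ref{ex:intro} they can jointly elect their worst candidate. It would be interesting to know which axioms force games of the second kind, since those are the games in which level-2 reasoning matters most.

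\end{document}
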